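# A Short Proof of the Hypomonotonicity Characterisation of *V*-Primal Lower Nice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounkhel and Bachar showed in [Mathematics 2020, 8, 2066] that a lower semicontinuous function is *V*-primal lower nice exactly when the truncations of its geometric *V*-proximal subdifferential are *J*-hypomonotone. Their space is *q*-uniformly convex, *p*-uniformly smooth and *V*-proximal trustworthy. We give a short, self-contained proof that requires only a uniformly convex Banach space with a Fréchet differentiable norm. After a small linear perturbation, a minimiser provides an exact *V*-proximal subgradient, so no sum rule and no power-type estimate is needed. In the same spaces, this device also proves their theorem that the epigraph of a *V*-primal lower nice function is generalised *V*-prox-regular.

**Keywords:** primal lower nice function; *V*-proximal subdifferential; *J*-hypomonotonicity; linear perturbation; generalised prox-regularity

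## 1. Introduction and Preliminaries

Throughout, $X\neq\{0\}$ is a real uniformly convex Banach space whose norm is Fréchet differentiable off the origin, and $\mathbb B$ is its closed unit ball. The normalised duality mapping $J$ is then single-valued and norm-to-norm continuous. Every $q$-uniformly convex and $p$-uniformly smooth space is of this kind. Our purpose is to reprove Theorems 4 and 6 of Bounkhel and Bachar [1] in this setting.

We work with Alber's functional [2]
$$V(x^*,y)=\|x^*\|^2-2\langle x^*;y\rangle+\|y\|^2\ \ge\ (\|x^*\|-\|y\|)^2 .$$

**Definition 1** ([3])**.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.) and $x\in\operatorname{dom}f$. We write $x^*\in\partial^\pi f(x)$ if, for some $\sigma>0$,*
$$\langle x^*;y-x\rangle\le f(y)-f(x)+\sigma V(Jx,y)\quad\text{for all }y\text{ near }x.$$
*The cone $N^\pi(S;x)$ is $\partial^\pi$ of the indicator function of the closed set $S$ at $x$. The geometric subdifferential is*
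$$\partial^\pi_Gf(x):=\{x^*:(x^*,-1)\in N^\pi(\operatorname{epi}f;(x,f(x)))\}.$$

As in [1], $X\times\mathbb R$ has the norm $(\|x\|^2+\alpha^2)^{1/2}$. Thus $(x^*,-\mu)\in N^\pi(\operatorname{epi}f;(x,\alpha))$ means that, for some $\sigma>0$ and all $(y,\beta)\in\operatorname{epi}f$ near $(x,\alpha)$,
$$\langle x^*;y-x\rangle-\mu(\beta-\alpha)\le\sigma\big[V(Jx,y)+(\beta-\alpha)^2\big].\tag{1}$$
In particular, $\partial^\pi f(x)\subset\partial^\pi_Gf(x)$.

We need three standard facts about $V$. Expanding both sides verifies the three-point identity (see [4])
$$V(Jx,y)-V(Jx,u)=2\langle Ju-Jx;y-u\rangle+V(Ju,y).\tag{2}$$
For $y=x$ it reads
$$V(Jx,u)+V(Ju,x)=2\langle Ju-Jx;u-x\rangle.\tag{3}$$
Finally (see [5]), for bounded sequences,
$$V(Jx_n,y_n)\to0\ \Longrightarrow\ \|x_n-y_n\|\to0.\tag{4}$$
To check (4), it suffices to treat subsequences along which $\|x_n\|\to a$. Then $\|y_n\|\to a$ and $\langle Jx_n;y_n\rangle\to a^2$. Since $\|x_n\|\,\|x_n+y_n\|\ge\langle Jx_n;x_n+y_n\rangle\to2a^2$, we get $\|x_n+y_n\|\to2a$, and uniform convexity applies.

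## 2. Linear Perturbations

The following lemma is a known special case of Stegall's variational principle [6]; see also [7] for perturbations by parabolas. We include a proof so that nothing is left to a citation. It is the iteration of Borwein and Preiss [8], with $V$ as a gauge in the manner of Li and Shi [9].

**Lemma 1.** *Let $B\subset X$ be closed and bounded, and let $h:B\to\mathbb R\cup\{+\infty\}$ be l.s.c., bounded below and finite somewhere. Then there are $e^*\in X^*$ of arbitrarily small norm such that $h-e^*$ attains its minimum on $B$.*

**Proof.** Let $\epsilon>0$, $\epsilon_k:=2^{-k}\epsilon$ for $k\ge1$, and $h_1:=h-\epsilon\|\cdot\|^2$. Recursively, choose $y_k\in B$ and define $h_{k+1}$ by
$$h_k(y_k)\le\inf_Bh_k+\epsilon_k^2,\qquad h_{k+1}:=h_k+\epsilon_kV(Jy_k,\cdot).$$
Since $\sum\epsilon_k=\epsilon$, the quadratic terms cancel in the limit, and $h_k$ increases to
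$$h_\infty=h-e^*+\text{const},\qquad e^*:=2\sum_k\epsilon_kJy_k,\qquad\|e^*\|\le2\epsilon\sup_{y\in B}\|y\|.$$
We have $h_{j+1}(y_{j+1})\le h_{j+1}(y_j)+\epsilon_{j+1}^2=h_j(y_j)+\epsilon_{j+1}^2$. Hence, for $n>k$,
$$h_k(y_n)+\epsilon_kV(Jy_k,y_n)\le h_n(y_n)\le\inf_Bh_k+\sum_{j\ge k}\epsilon_j^2\le h_k(y_n)+2\epsilon_k^2 .$$
So $V(Jy_k,y_n)\le2\epsilon_k$. By (4), $(y_n)$ is a Cauchy sequence, with a limit $u\in B$. For every $k$ and every $y\in B$,
$$h_k(u)\le\liminf_nh_n(y_n)\le\lim_n\big(h_n(y)+\epsilon_n^2\big)=h_\infty(y).$$
Letting $k\to\infty$ shows that $u$ minimises $h_\infty$. $\square$

## 3. *V*-Primal Lower Nice Functions

From now on, $f:X\to\mathbb R\cup\{+\infty\}$ is l.s.c. and $\bar x\in\operatorname{dom}f$.

**Definition 2** ([1])**.** *The function $f$ is $V$-primal lower nice ($V$-p.l.n.) at $\bar x$ if there are $\lambda,c,T>0$ such that*
$$f(y)\ge f(x)+\langle x^*;y-x\rangle-\frac t2V(Jx,y)\tag{5}$$
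*for all $t\ge T$, $x,y\in\bar x+\lambda\mathbb B$ and $x^*\in\partial^\pi_Gf(x)$ with $\|x^*\|\le ct$.*

In [1], $x$ is also required to satisfy $V(J\bar x,x)\le\lambda_2^2$ for some $\lambda_2>0$. This holds automatically once $\lambda$ is small, so the two formulations are equivalent.

With $\|x-y\|^2$ in place of $V(Jx,y)$, this class and its link with hypomonotonicity go back to Poliquin [10] in finite dimensions. They were extended to Hilbert spaces by Levy, Poliquin and Thibault [11] and to Banach spaces by Ivanov and Zlateva [12]; see also [13, Chapter 11].

The closest earlier work is Theorem 4 of [1], the only proof of the $V$-version known to us. It adapts [12] and combines Ekeland's principle, a fuzzy sum rule (the trustworthiness hypothesis), a second calculus rule and three power-type estimates. It tracks four sequences in $X$ and four in $X^*$.

We keep the classical plan, which is to minimise a regularisation of $f$ and test hypomonotonicity at the minimiser. The change is that our perturbation is linear, as is familiar from proximal analysis in Hilbert spaces [14, Chapter 1]. Identity (2) then writes down a subgradient of $f$ explicitly, and both calculus rules and all three estimates become unnecessary. Our detailed comparison is with [1]; we have not compared the argument line by line with the proofs for the squared norm in [10–13].

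**Theorem 1.** *Let $X$ be uniformly convex with a Fréchet differentiable norm, let $f$ be l.s.c., and let $\bar x\in\operatorname{dom}f$. The following are equivalent:*

*(a) $f$ is $V$-p.l.n. at $\bar x$.*

*(b) There are $\lambda,c,T>0$ such that*
$$\langle x_1^*-x_2^*;x_1-x_2\rangle\ge-t\langle Jx_1-Jx_2;x_1-x_2\rangle\tag{6}$$
*for all $t\ge T$, $x_i\in\bar x+\lambda\mathbb B$ and $x_i^*\in\partial_G^\pi f(x_i)$ with $\|x_i^*\|\le ct$, $i=1,2$.*

**Proof.** (a) $\Rightarrow$ (b). Add the two instances of (5) that link $x_1$ and $x_2$, and use (3).

(b) $\Rightarrow$ (a). Choose $\rho\in(0,\lambda]$ so that
$$f(y)\ge f(\bar x)-1\quad\text{and}\quad\|Jy-J\bar x\|\le c/8\qquad\text{for all }y\in B:=\bar x+\rho\mathbb B .$$
By (4), $m:=\inf\{V(J\bar x,y):\|y-\bar x\|=\rho\}$ is positive. Put
$$c':=\min\{c/4,\ m/(6\rho)\},\qquad T':=\max\{T,\ 4/m\},$$
and choose $\lambda'\in(0,\rho]$ so that $\|Jx-J\bar x\|\le c'$ on $\bar x+\lambda'\mathbb B$.

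Fix $t\ge T'$, $x\in\bar x+\lambda'\mathbb B$ and $x^*\in\partial^\pi_Gf(x)$ with $\|x^*\|\le c't$. It suffices to show that $x$ minimises
$$h(y):=f(y)-\langle x^*;y-x\rangle+tV(Jx,y)$$
on $B$. Indeed, this assertion with $t/2$ in place of $t$ gives (5) with the constants $\lambda',c'/2,2T'$.

Lemma 1 provides $e_n^*\to0$ and $u_n\in B$ such that
$$h(u_n)\le h(y)+\langle e_n^*;u_n-y\rangle\qquad\text{for all }y\in B.\tag{7}$$
If $\|y-\bar x\|=\rho$, then (2) gives
$$\begin{aligned}h(y)-h(\bar x)&=f(y)-f(\bar x)+tV(J\bar x,y)-\langle x^*+2t(Jx-J\bar x);y-\bar x\rangle\\&\ge-1+tm-3c't\rho\ \ge\ 1 .\end{aligned}$$
On the other hand, $h(u_n)-h(\bar x)\le\rho\|e_n^*\|$ by (7). So $u_n$ is interior to $B$ for large $n$.

Set $u_n^*:=x^*+e_n^*-2t(Ju_n-Jx)$. By (2), inequality (7) is exactly
$$\langle u_n^*;y-u_n\rangle\le f(y)-f(u_n)+tV(Ju_n,y)\qquad\text{for all }y\in B .$$
Hence, for large $n$, we have $u_n^*\in\partial^\pi f(u_n)\subset\partial_G^\pi f(u_n)$ and $\|u_n^*\|\le ct/4+\|e_n^*\|+ct/2\le ct$. We may therefore apply (6) to $(u_n,u_n^*)$ and $(x,x^*)$. Together with (3), this yields
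$$\frac t2V(Jx,u_n)\le t\langle Ju_n-Jx;u_n-x\rangle\le\langle e_n^*;u_n-x\rangle\longrightarrow0 .$$
Thus $u_n\to x$ by (4). Lower semicontinuity and (7) now give $h(x)\le\liminf_nh(u_n)\le h(y)$ for every $y\in B$. $\square$

We turn to Theorem 6 of [1], which concerns the epigraph.

**Definition 3** ([15])**.** *A closed set $S$ is generalised $V$-prox-regular at $\bar z\in S$ if there are $r,\epsilon>0$ with the following property. Whenever $z\in S_\epsilon:=S\cap(\bar z+\epsilon\mathbb B)$ and $z^*\in N^\pi(S;z)$ with $\|z^*\|\le\epsilon$, the point $z$ minimises $V(Jz+rz^*,\cdot)$ on $S_\epsilon$.*

After expanding $V$, the minimality condition reads
$$2r\langle z^*;w-z\rangle\le V(Jz,w)\qquad\text{for all }w\in S_\epsilon.\tag{8}$$

A related result for $J$-primal lower regular functions is due to Bernard, Thibault and Zlateva [16]. As in [1], we approximate horizontal normals by non-horizontal ones, an idea that goes back to Rockafellar [17]. In [1] the approximation is quoted from an earlier paper. Here it is derived directly from Lemma 1.

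**Theorem 2.** *Let $X$ be uniformly convex with a Fréchet differentiable norm. If the l.s.c. function $f$ is $V$-p.l.n. at $\bar x\in\operatorname{dom}f$, then $\operatorname{epi}f$ is generalised $V$-prox-regular at $(\bar x,f(\bar x))$.*

**Proof.** Take $\lambda,c,T$ from Definition 2. Let $K:=\max\{T,1/c\}$, and let $U$ be the open ball of radius $\lambda$ about $\bar x$. Consider $(x,\alpha),(y,\beta)\in\operatorname{epi}f$ with $x,y\in U$, and $(x^*,-\mu)\in N^\pi(\operatorname{epi}f;(x,\alpha))$ with $\|x^*\|<2$ and $|\mu|<2$. We prove that
$$\langle x^*;y-x\rangle-\mu(\beta-\alpha)\le KV(Jx,y).\tag{9}$$
This gives (8) with $r=1/(2K)$ and $\epsilon=\min\{1,\lambda/2\}$.

Testing (1) on the vertical line through $x$ shows that $\mu\ge0$, and that $\alpha=f(x)$ if $\mu>0$.

**Case 1: $\mu>0$.** Here $x^*/\mu\in\partial_G^\pi f(x)$. The number $t:=2K/\mu$ satisfies $t\ge T$ and $\|x^*/\mu\|\le ct$. Multiplying (5) by $\mu$ and using $f(y)\le\beta$ gives (9).

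**Case 2: $\mu=0$.** Write $s_+:=\max\{s,0\}$. Choose $\sigma,\eta>0$ so that (1) holds at all $(z,\gamma)\in\operatorname{epi}f$ with $\|z-x\|\le\eta$ and $|\gamma-\alpha|\le\eta$. Let $B\subset U$ be a closed ball about $x$, of radius at most $\eta$, on which $f$ is bounded below and $\langle x^*;\cdot-x\rangle\le\sigma\eta^2$. Then
$$\langle x^*;z-x\rangle\le\sigma\big[V(Jx,z)+(f(z)-\alpha)_+^2\big]\qquad\text{for all }z\in B.\tag{10}$$
Indeed, if $f(z)\le\alpha+\eta$, use (1) at $(z,\max\{f(z),\alpha\})$. Otherwise, use the choice of $B$.

Let $\varphi_n(s):=s/n+2\sigma(s-\alpha)_+^2$, with $\varphi_n(+\infty):=+\infty$. This function is increasing and continuous, so $\varphi_n\circ f$ is l.s.c. and bounded below on $B$. By Lemma 1, there are $e_n^*\to0$ and points $u_n$ that minimise
$$z\mapsto\varphi_n(f(z))-\langle x^*+e_n^*;z-x\rangle+2\sigma V(Jx,z)$$
on $B$. Comparing with the value $f(x)/n$ at $x$ and using (10), we obtain
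$$\sigma\big[V(Jx,u_n)+(f(u_n)-\alpha)_+^2\big]\le\frac{f(x)-\inf_Bf}{n}+\langle e_n^*;u_n-x\rangle\longrightarrow0 .$$
Hence $u_n\to x$, the numbers $\alpha_n:=f(u_n)$ are bounded, and
$$0<\mu_n:=\varphi_n'(\alpha_n)\to0,\qquad u_n^*:=x^*+e_n^*-4\sigma(Ju_n-Jx)\to x^* .$$
For $(z,\gamma)\in\operatorname{epi}f$ with $z\in B$, the minimality of $u_n$ and (2) give
$$\langle u_n^*;z-u_n\rangle-2\sigma V(Ju_n,z)\le\varphi_n(\gamma)-\varphi_n(\alpha_n)\le\mu_n(\gamma-\alpha_n)+2\sigma(\gamma-\alpha_n)^2,$$
where the last step uses that $\varphi_n'$ is $4\sigma$-Lipschitz.

For large $n$, the point $u_n$ is interior to $B$, so $(u_n^*,-\mu_n)\in N^\pi(\operatorname{epi}f;(u_n,\alpha_n))$. Also $\|u_n^*\|<2$ and $\mu_n<2$. Case 1 therefore yields
$$\langle u_n^*;y-u_n\rangle-\mu_n(\beta-\alpha_n)\le KV(Ju_n,y),$$
and (9) follows as $n\to\infty$. $\square$
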